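\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\aerr}{\bar{\mathsf{e}}}
\newcommand{\vol}{\operatorname{vol}}
\def\qed{\rule{.08in}{.08in}}
\newenvironment{pf}[1]{\par\vspace{.05in}{\em Proof of #1:}}
{\hfill$\qed$\par\vspace{.05in}}

\title{\LARGE \bf Horizon-Free Subgradient-Push Is of the Rate
$(\ln t)^{1/2-\Theta(1/d^2)}/\sqrt{t}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgradient-push is known to attain the rate $O(1/\sqrt T)$ over time-varying directed graphs when its iterates are averaged and its stepsize is tuned to the horizon $T$. This paper shows that in any fixed dimension $d$ the averaging can be dropped, and finds the price of dropping the tuning. The best worst-case rate of a non-increasing stepsize that does not depend on $T$ is $(\ln T)^{1/2-\Theta(1/d^2)}/\sqrt T$, which no square-summable stepsize attains. The rate of the stepsize $1/\sqrt t$ is $(\ln T)^{1-\Theta(1/d^2)}/\sqrt T$. Neither the domain nor the solution set is assumed to be bounded.
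\end{abstract}

\section{Introduction}

Push-sum \cite{push} lets a network compute an average although its links are one-directional. Nedi\'c and Olshevsky \cite{nedic} combined it with local subgradient steps. The resulting algorithm, subgradient-push, minimizes a sum of convex functions over time-varying directed graphs, and with the stepsize $1/\sqrt t$ they obtained the rate $O(\ln t/\sqrt t)$ for a weighted average of the iterates.

The main theorem of Lin and Liu \cite{lin} (see also \cite{lin2}) has two parts, both about averaged iterates. The first gives convergence for non-increasing, non-summable, square-summable stepsizes. The second gives the rate $O(1/\sqrt T)$ for the constant stepsize $1/\sqrt T$. The logarithm is thus removed only when the agents fix the horizon $T$ in advance. Without a horizon, the stepsizes in the first part cannot guarantee even $O(\sqrt{\ln T/T})$; see Remark~\ref{rem:hardy}.

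Recent work has concentrated on the last iterate. For a fixed undirected network, Wu, Yin, Dai and Wang \cite{wu} prove $O(\ln T/\sqrt T)$ for the stepsize $1/\sqrt t$ and $O(1/\sqrt T)$ for horizon-dependent schedules, allowing stochastic subgradients. They also discuss an earlier $O(\ln T/\sqrt T)$ bound of Dong et al.\ for time-varying directed networks and bounded domains. For a single agent, Zamani and Glineur \cite{zg} give an optimal horizon-dependent schedule, and Kornowski and Shamir \cite{ks} show that on bounded domains the best dimension-free rate without a horizon is $\sqrt{\ln T/T}$. Beretta, Cesari, Colomboni and Paudice \cite{bccp} prove that in fixed dimension the stepsize $1/\sqrt T$ loses no logarithm, and \cite[Sec.~2]{bccp} reports a horizon-free extension for bounded feasible sets.

Subgradient-push has no feasible set to confine it, and this is the remaining obstacle. The usual estimate lets the squared distance to a minimizer grow like the sum of the squared stepsizes, which is $\ln t$ for the stepsize $1/\sqrt t$. We show that in $\R^d$ the true worst-case growth is $(\ln t)^{1-\Theta(1/d^2)}$. The upper bound rests on a property of the sublevel sets of convex functions, which supplies a nearly decreasing quadratic Lyapunov function at most scales. The lower bound comes from an instance that works like a counter with about $d/2$ digits. Together they locate the best horizon-free rate of subgradient-push. To our knowledge, the upper bound is new even for a single agent. We also strengthen both parts of the theorem of \cite{lin} to the last iterate of every agent, by adapting an argument of \cite{bccp}.

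\section{Subgradient-Push}

There are $n$ agents, and their links at time $t$ form a directed graph $\mathbb G(t)$ with a self-arc at each vertex. Let $\mathcal N_i(t)$ be the set of agents from which $i$ receives at time $t$. Agent $i$ holds a convex function $f_i:\R^d\to\R$, and the common task is to minimize
$$f(z)=\frac1n\sum_{i=1}^nf_i(z).$$
The algorithm of \cite{nedic}, in the form used in \cite{lin}, is
\begin{align}
x_i(t+1)&=\sum_{j\in\mathcal N_i(t)}w_{ij}(t)\big[x_j(t)-\alpha(t)g_j(t)\big],\label{eq:x}\\
y_i(t+1)&=\sum_{j\in\mathcal N_i(t)}w_{ij}(t)y_j(t),\qquad y_i(0)=1.\label{eq:y}
\end{align}
Here $\alpha(t)>0$, and $g_j(t)$ is any subgradient of $f_j$ at $z_j(t)=x_j(t)/y_j(t)$. Put $w_{ij}(t)=0$ for $j\notin\mathcal N_i(t)$ and $W(t)=[w_{ij}(t)]$. We write $\|\cdot\|$ for the Euclidean norm.

\begin{assumption}\label{as:net}
Each $W(t)$ is column stochastic, with $w_{ij}(t)\ge\beta>0$ for $j\in\mathcal N_i(t)$. The union of any $L$ consecutive graphs $\mathbb G(t)$ is strongly connected.
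\end{assumption}

\begin{assumption}\label{as:f}
Each $f_i$ is $G$-Lipschitz, and $f$ has a minimizer $z^*$ with $\|x_i(0)-z^*\|\le R$ for all $i$.
\end{assumption}

\begin{definition}
Fix $d$, $G$, $R$, the matrices $W(t)$ and the stepsizes. The worst-case errors of the last and the averaged iterate are
\begin{align*}
\err(T)&=\sup\,\big[f(z_i(T))-f(z^*)\big],\\
\aerr(T)&=\sup\,\Big[f\Big(\frac1T\sum_{t=1}^Tz_i(t)\Big)-f(z^*)\Big].
\end{align*}
The suprema run over all agents $i$, all functions and initial states satisfying Assumption~\ref{as:f}, and all choices of subgradients.
\end{definition}

A stepsize is {\em horizon-free} if it is a single infinite sequence, used for all $T$. For $d\ge2$ define
$$\gamma=1-\frac{2}{(d-1)(d+2)},\qquad
\gamma'=1-\frac{2}{2+\lfloor (d-1)^2/4\rfloor}.$$
As $d\to\infty$, we have $1-\gamma\sim2/d^2$ and $1-\gamma'\sim8/d^2$.

\begin{theorem}\label{thm:main}
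Let Assumptions~\ref{as:net} and~\ref{as:f} hold.
\begin{itemize}
\item[1)] If $\alpha(t)\to0$ and $\sum_t\alpha(t)=\infty$, then $f(z_i(t))\to f(z^*)$ for every $i$.
\item[2)] If $\alpha(t)=1/\sqrt T$, then $\err(T)=O(1/\sqrt T)$.
\item[3)] For $d\ge2$ there is a non-increasing horizon-free stepsize, depending only on $d$, for which
$$\err(T),\ \aerr(T)=O\bigg(\frac{(\ln T)^{\frac12-\frac1{d(d+1)}}}{\sqrt T}\bigg).$$
\item[4)] For $d\ge3$, $G=4$ and $R=2$, there is a network on which no non-increasing horizon-free stepsize makes either $\err(T)$ or $\aerr(T)$ of order $o\big((\ln T)^{\gamma'/2}/\sqrt T\big)$.
\end{itemize}
\end{theorem}

\vspace{.05in}

Parts 1) and 2) remove the averaging from \cite[Theorem~1]{lin}, and part 1) also removes monotonicity and square summability. Parts 3) and 4) are the principal contribution. In both, the exponent of $\ln T$ is $\frac12-\Theta(1/d^2)$. Since $\gamma'\ge1/3$ for $d\ge3$, part 4) also shows that the horizon in \cite{lin} cannot be dispensed with. Unlike those of \cite{lin}, our constants depend on $d$.

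Parts 3) and 4) follow from two more detailed results. The first concerns the stepsizes
\begin{equation}\label{eq:step}
\alpha(t)=\frac1{\sqrt{t+1}\,(\ln(t+3))^p},\qquad 0\le p\le\frac12.
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:net} and~\ref{as:f} hold and $d\ge2$. With the stepsize \eqref{eq:step}, for all $T\ge16$,
$$\err(T),\ \aerr(T)\le C\,\frac{(\ln T)^{\max\{p,\,\gamma-p\}}(\ln\ln T)^3}{\sqrt T},$$
where $C$ depends only on $d,n,L,\beta,G,R$.
\end{theorem}

\vspace{.05in}

The second gives lower bounds in terms of $S(t)=\sum_{s<t}\alpha(s)$.

\begin{theorem}\label{thm:lower}
Let $d\ge3$, $G=4$ and $R=2$. There is a time-invariant network of $n<2d$ agents, satisfying Assumption~\ref{as:net}, on which the following hold for every non-increasing stepsize.
\begin{itemize}
\item[1)] For all $T\ge1$, both errors are at least $1/(4+4S(T))$. Moreover, $\err(T)\ge\alpha(T-1)/n$ and $\aerr(T)\ge S(T)/(nT)$.
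\item[2)] Let $T\ge T_0$ and $0<b\le\ln T$. If $S(t)\ge b\sqrt t$ for all integers $t\in[\sqrt T,T]$, then
$$\err(T),\ \aerr(T)\ge c\,\frac{b^2(\ln T)^{\gamma'}}{1+S(T)}.$$
\end{itemize}
Here $c>0$ depends only on $d$, and $T_0$ only on $d$ and $\alpha(0)$.
\end{theorem}

\vspace{.05in}

For \eqref{eq:step}, $S(T)$ is of order $\sqrt T(\ln T)^{-p}$ and one may take $b$ of order $(\ln T)^{-p}$. Theorem~\ref{thm:lower} then gives a lower bound of order $(\ln T)^{\max\{p,\gamma'-p\}}/\sqrt T$, of the same form as Theorem~\ref{thm:upper}. In particular, for the stepsize of \cite{nedic}, which is $p=0$, the worst-case exponent of $\ln T$ lies between $\gamma'$ and $\gamma<1$.

\begin{remark}\label{rem:hardy}
Part 3) of Theorem~\ref{thm:main} is out of reach of square-summable stepsizes. If either error is $O(\sqrt{\ln T/T})$, then Theorem~\ref{thm:lower}.1) forces $S(T)\ge c\sqrt{T/\ln T}$ for large $T$. Hardy's inequality then gives $\sum_t\alpha^2(t)\ge\frac14\sum_T(S(T)/T)^2=\infty$. The bound $1/(4+4S(T))$ used here holds, with the same proof, for a single agent in any dimension.
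\end{remark}

\section{Analysis}

Replacing $x_i(t)$ by $x_i(t)-y_i(t)z^*$ and shifting the functions, we may assume that $z^*=0$ and $f(0)=0$. The letters $C$ and $c$ denote positive constants that depend only on $d,n,L,\beta,G,R$ and may change from line to line.

\subsection{Push-Sum}

Let $\bar x(t)=\frac1n\sum_ix_i(t)$ and $\bar g(t)=\frac1n\sum_ig_i(t)$. Column stochasticity gives
\begin{equation}\label{eq:mean}
\bar x(t+1)=\bar x(t)-\alpha(t)\bar g(t).
\end{equation}
The network enters only through \eqref{eq:mean} and the following known estimate; see \cite{nedic} and \cite[Lemma~8]{lin}.

\begin{lemma}\label{lem:cons}
There is $\mu\in(0,1)$, depending only on $n,L,\beta$, such that for all $i$ and $t$,
$$\|z_i(t)-\bar x(t)\|\le C\Big(\mu^t+\sum_{s<t}\mu^{t-s}\alpha(s)\Big).$$
\end{lemma}

\begin{pf}{Lemma~\ref{lem:cons}}
Let $\Phi(t,s)=W(t-1)\cdots W(s)$, with $\Phi(t,t)=I$. The set of agents reached from a given agent grows every $L$ steps until it contains everyone. Hence all entries of $\Phi(s+nL,s)$ are at least $\beta^{nL}$. It follows that $y_i(t)\ge\beta^{nL}$, and that two entries in the same row of $\Phi(t,s)$ differ by at most $(1-\beta^{nL})^{\lfloor(t-s)/(nL)\rfloor}$. Since $y(t)=\Phi(t,s)y(s)$ and $\sum_jy_j(s)=n$, the number $y_i(t)/n$ is a convex combination of the entries of row $i$. Thus
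$$\big|[\Phi(t,s)]_{ij}/y_i(t)-1/n\big|\le C\mu^{t-s}.$$
Apply this to $x(t)=\Phi(t,0)x(0)-\sum_{s<t}\alpha(s)\Phi(t,s)g(s)$.
\end{pf}

\subsection{Last Iterates}

Put $\varepsilon(t)=\frac12G^2\alpha(t)+2G\max_i\|z_i(t)-\bar x(t)\|$, so that $f(z_i(t))\le f(\bar x(t))+\varepsilon(t)$. For every $z\in\R^d$ we have $g_i^\top(\bar x-z)\ge f_i(\bar x)-f_i(z)-2G\|z_i-\bar x\|$. By \eqref{eq:mean},
\begin{multline}\label{eq:basic}
\|\bar x(t+1)-z\|^2\le\|\bar x(t)-z\|^2\\
-2\alpha(t)\big[f(\bar x(t))-f(z)-\varepsilon(t)\big].
\end{multline}

The idea of the next lemma, that last visits to successive levels yield pairwise obtuse vectors, is due to \cite{bccp}. We verify that it tolerates disagreement and varying stepsizes.

\begin{lemma}\label{lem:last}
Let $s<t$ and $\varepsilon=\max_{s\le\tau<t}\varepsilon(\tau)$. Then
\begin{align}
f(\bar x(t))&\le\min_{s\le\tau\le t}f(\bar x(\tau))+4(d+1)\varepsilon\label{eq:last1}\\
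&\le\frac{\|\bar x(s)\|^2}{2(S(t)-S(s))}+(4d+5)\varepsilon.\label{eq:last2}
\end{align}
\end{lemma}

\begin{pf}{Lemma~\ref{lem:last}}
Call the minimum $m$ and suppose that \eqref{eq:last1} fails. For $j=0,\dots,d+1$, let $\tau_j$ be the last time in $[s,t]$ at which $f(\bar x(\cdot))\le m+4j\varepsilon$. Then $\tau_j<t$, and all later values up to time $t$ exceed $f(\bar x(\tau_j))$. One step raises $f(\bar x(\cdot))$ by at most $G^2\alpha(\tau)\le2\varepsilon$, so $f(\bar x(\tau_j))>m+(4j-2)\varepsilon$. Hence $f(\bar x(\tau_j))-f(\bar x(\tau_i))>2\varepsilon$ for $i<j$.

Let $v_j=\bar x(\tau_j)-\bar x(t)$ and $A_j=S(t)-S(\tau_j)$. Sum \eqref{eq:basic} over $[\tau_j,t)$, first with $z=\bar x(\tau_j)$ and then with $z=\bar x(\tau_i)$, $i<j$. This gives
$$\|v_j\|^2\le2\varepsilon A_j,\qquad\|v_i\|^2<\|v_j-v_i\|^2-2\varepsilon A_j.$$
Therefore $v_i^\top v_j<0$ for all $i<j$. But $\R^d$ contains at most $d+1$ vectors with pairwise negative inner products. This proves \eqref{eq:last1}. Summing \eqref{eq:basic} over $[s,t)$ with $z=0$ bounds $m$ and gives \eqref{eq:last2}.
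\end{pf}

By \eqref{eq:last2}, the rate is governed by the growth of $\|\bar x(t)\|^2$. The next two subsections bound this growth.

\subsection{Sublevel Sets}

Choose $g_i^*\in\partial f_i(0)$ with $\sum_ig_i^*=0$. In this subsection and the next, we replace $f_i(z)$ by $f_i(z)-f_i(0)-z^\top g_i^*$ and $g_i(t)$ by $g_i(t)-g_i^*$, keeping the points $z_i(t)$. This changes neither $f$ nor \eqref{eq:mean}. Now $f_i\ge0=f_i(0)$, $g_i(t)\in\partial f_i(z_i(t))$ and $\|g_i(t)\|\le2G$.

We use two classical facts about a convex body $K\subset\R^j$ \cite{schneider}. By John's theorem, there is a centered ellipsoid $E$ with $E/\sqrt j\subset K-K\subset E$. If $\zeta$ is the centroid of $K$, then $\zeta-K\subset j(K-\zeta)$, and so
\begin{equation}\label{eq:centroid}
\zeta+\tfrac1{j+1}(K-K)\subset K.
\end{equation}

Fix an integer $N\ge3d^2$. For each {\em level} $k\in\{0,\dots,2N\}$ put $f_{i,k}(x)=2^kf_i(2^{-k}x)$ and
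$$K_k=2^k\{z:\ \|z\|\le N,\ f(z)\le2^{-k}\}.$$
By convexity, $f_{i,k}$ is non-increasing in $k$, and $K_k\subset K_{k+1}$. Moreover, $0\le f_{i,k}\le n$ on $K_k$, and $K_0$ contains the ball of radius $\min\{1,1/G\}$ about $0$.

\begin{definition}\label{def:reg}
Let $0<\delta<1$. Level $k$ is {\em $\delta$-regular} if there are an orthogonal projection $\Pi$, a level $k'\le k$ and a point $\zeta\in\Pi K_k$ such that, with $P=I-\Pi$,
\begin{itemize}
\item[(a)] $\|\Pi x\|\le2^k/N$ for all $x\in K_k$;
\item[(b)] $PK_{k'}\subset N^{-3}(K_k-K_k)$;
\item[(c)] for each $i$ and $x\in K_k$, there is $x'\in K_{k'}$ with $\Pi x'=(1-\delta)\Pi x+\delta\zeta$ and $f_{i,k}(x')\le f_{i,k}(x)+2n\delta$.
\end{itemize}
\end{definition}

Informally, at a regular level the component $Px$ carries nearly all of the distance to the origin, and it can be removed almost without increasing any $f_i$.

\begin{proposition}\label{prop:count}
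Let $D=(d-1)(d+2)/2$. For every $\delta\in(0,1)$, at most $C(\ln N)^d\delta^{-D}$ levels are not $\delta$-regular.
\end{proposition}

\vspace{.05in}

The proof needs a fact about ellipsoids. Semi-axes are always numbered in non-decreasing order of length.

\begin{lemma}\label{lem:ell}
Let $\mathcal E_0\subset\dots\subset\mathcal E_m$ be centered ellipsoids in an $m$-dimensional Euclidean space. Suppose that their semi-axis lengths satisfy $\ell_i(\mathcal E_q)\ge\Gamma\ell_i(\mathcal E_{q-1})$ for all $i,q\in\{1,\dots,m\}$. Then $\mathcal E_0\subset(m/\Gamma)\mathcal E_m$.
\end{lemma}

\begin{pf}{Lemma~\ref{lem:ell}}
Take $u_0\in\mathcal E_0$. Let $u_q$ be the orthogonal projection of $u_{q-1}$ onto the span of the first $m-q$ axes of $\mathcal E_q$. Then $u_q\in\mathcal E_q$ by induction, $u_m=0$, and $\|u_{q-1}\|\le\ell_{m-q+1}(\mathcal E_{q-1})$. The vector $u_{q-1}-u_q$ lies in the span of the last $q$ axes of $\mathcal E_q$, and its length is at most $\ell_{m-q+1}(\mathcal E_q)/\Gamma$. It therefore belongs to $\mathcal E_q/\Gamma\subset\mathcal E_m/\Gamma$. Sum over $q$.
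\end{pf}

\begin{pf}{Proposition~\ref{prop:count}}
Let $\{x:x^\top Q_k^{-1}x\le1\}$ be the ellipsoid given by John's theorem for $K_k$. Then $Q_l\preceq dQ_k$ for $l\le k$. Define a norm by $|x|_k^2=x^\top(Q_0+\dots+Q_k)^{-1}x$, and let $E_k$ be its unit ball. The ellipsoids $E_k$ increase with $k$. Since $d\sqrt{2N+1}\le N$,
\begin{equation}\label{eq:john}
K_k\subset K_k-K_k\subset E_k\subset N(K_k-K_k).
\end{equation}

Put $\Theta_0=1$ and $\Theta_{j+1}=N^6\Theta_j^2$, so that $\ln\Theta_j\le C\ln N$ for $j\le d$. Say that an interval of levels $[a,b]$ has {\em type $j$} if some orthogonal projection $\Pi$ of rank $j$ satisfies
\begin{equation}\label{eq:stable}
|\Pi x|_a\le\Theta_j|x|_b\quad\text{for all }x.
\end{equation}
Let $B_j$ be the largest number of levels that are not $\delta$-regular in an interval of type $j$. The interval $[0,2N]$ has type $0$, so we must bound $B_0$.

Fix an interval $[a,b]$ of type $j$ with its projection $\Pi$. Write $\Theta=\Theta_j$ and $P=I-\Pi$. By \eqref{eq:john} and \eqref{eq:stable}, for $k\in[a,b]$,
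\begin{equation}\label{eq:proj}
|Px|_k\le2\Theta|x|_k,\qquad\Pi K_k\subset\Theta N(K_a-K_a).
\end{equation}
In particular, $\|\Pi x\|\le2\Theta N^22^a$ on $K_k$. Thus (a) holds at all but the first $C\ln N$ levels of $[a,b]$. If $j=d$, then (b) and (c) hold with $k'=k$, $\zeta=0$ and $x'=(1-\delta)x$. Hence $B_d\le C\ln N$.

Now let $j<d$, $U=\ker\Pi$ and $m=d-j$. Let $\ell_1(k)\le\dots\le\ell_m(k)$ be the semi-axis lengths of $E_k\cap U$. Split $[a,b]$ into consecutive {\em blocks} $[a_\nu,b_\nu]$, $\nu=0,1,\dots$, as follows. Set $a_0=a$, and let $a_{\nu+1}$ be the first $k\in(a_\nu,b]$, if there is one, with $\ell_i(k)>\Gamma\ell_i(a_\nu)$ for all $i$. Here $\Gamma=\Theta N^5$.

{\em Step 1: every block has type $j+1$.} Some index $i$ satisfies $\ell_i(b_\nu)\le\Gamma\ell_i(a_\nu)$. Consider the span of axes $i,\dots,m$ of $E_{a_\nu}\cap U$ and the span of axes $1,\dots,i$ of $E_{b_\nu}\cap U$. Their dimensions sum to $m+1$, so they share a unit vector $h$. Then $|h|_{a_\nu}\le1/\ell_i(a_\nu)$ and
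$$|h^\top x|=|h^\top Px|\le\ell_i(b_\nu)|Px|_{b_\nu}\le2\Theta\ell_i(b_\nu)|x|_{b_\nu}.$$
So the orthogonal projection $\Pi+hh^\top$ satisfies \eqref{eq:stable} on the block with the constant $\Theta+2\Gamma\Theta\le\Theta_{j+1}$.

{\em Step 2: condition (b).} Let $\nu\ge m$, $k\in[a_\nu,b_\nu]$ and $k'=a_{\nu-m}$. By \eqref{eq:proj}, Lemma~\ref{lem:ell} and \eqref{eq:john},
$$PK_{k'}\subset2\Theta(E_{k'}\cap U)\subset\frac{2m\Theta}{\Gamma}E_k\subset N^{-3}(K_k-K_k).$$

{\em Step 3: condition (c).} If $j=0$, it holds with $x'=\zeta=0$. For $j\ge1$, consider the $(j+1)$-dimensional convex bodies
$$F_{i,k}=\{(\Pi x,s):\ x\in K_k,\ f_{i,k}(x)\le s\le2n\}.$$
They increase with $k$, and
\begin{equation}\label{eq:cyl}
\Pi K_k\times[n,2n]\subset F_{i,k}\subset\Pi K_k\times[0,2n].
\end{equation}
By \eqref{eq:proj} and \eqref{eq:centroid}, $\Pi K_b$ lies in a translate of $(j+1)\Theta N\,\Pi K_a$. So the non-decreasing function $V(k)=\sum_i\ln\vol F_{i,k}$ satisfies $V(b)-V(a)\le C\ln N$. Each level lies in at most $m+1$ of the intervals $[a_{\nu-m},b_\nu]$. Consequently, all but $C\delta^{-(j+1)}\ln N$ blocks have $\nu\ge m$ and
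\begin{equation}\label{eq:vol}
V(b_\nu)-V(a_{\nu-m})<\frac12\Big(\frac\delta{4d}\Big)^{j+1}.
\end{equation}

Take $k$ in a block with these two properties, and let $k'=a_{\nu-m}$. Let $\zeta$ be the centroid of $\Pi K_k$, which does not depend on $i$. Fix $i$ and $x\in K_k$, and write $F=F_{i,k}$ and $F'=F_{i,k'}$. By \eqref{eq:centroid} and \eqref{eq:cyl}, $(\zeta,\frac{3n}2)+\frac1{4d}(F-F)\subset F$. Thus the point
$$\xi=(1-\delta)\big(\Pi x,f_{i,k}(x)\big)+\delta\big(\zeta,\tfrac{3n}2\big)$$
satisfies $\xi+\frac\delta{4d}(F-F)\subset F$. The set on the left is symmetric about $\xi$. If $\xi\notin F'$, a separating hyperplane shows that half of this set misses $F'$. Then
$$\ln\frac{\vol F}{\vol F'}\ge\frac{\vol(F\setminus F')}{\vol F}\ge\frac12\Big(\frac\delta{4d}\Big)^{j+1},$$
contrary to \eqref{eq:vol}. Hence $\xi\in F'$, which gives (c) because $f_{i,k}\le f_{i,k'}$.

By Step 1, each block excluded in Step 2 or Step 3 contains at most $B_{j+1}$ levels that are not $\delta$-regular. In the other blocks only (a) can fail. Therefore $B_0\le C\ln N+dB_1$ and
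$$B_j\le C\ln N+C\delta^{-(j+1)}(\ln N)B_{j+1},\qquad1\le j<d.$$
Since $\sum_{j=1}^{d-1}(j+1)=D$, the proposition follows.
\end{pf}

\subsection{Subgradient-Push}

We now turn regular levels into Lyapunov functions. Note that $\gamma=1-1/D$.

\begin{proposition}\label{prop:drift}
Let $d\ge2$ and use the stepsize \eqref{eq:step}. For all integers $N\ge2$ and $t<4^N$,
$$\|\bar x(t)\|^2\le CN^{\max\{0,\gamma-2p\}}(\ln N)^3.$$
\end{proposition}

\begin{pf}{Proposition~\ref{prop:drift}}
By Lemma~\ref{lem:cons}, both $\|z_i(t)-\bar x(t)\|$ and $\varepsilon(t)$ are at most $C\alpha(t)$. Let $t_k=4^k-1$, and call $[t_k,t_{k+1})$ {\em epoch} $k$, for $0\le k<N$. Put $\kappa_k=(k+1)^{-p}$. Up to constant factors, the stepsizes in epoch $k$ equal $\kappa_k2^{-k}$ and their sum equals $\kappa_k2^k$. Define
$$\Delta_k=\|\bar x(t_{k+1})\|^2-\|\bar x(t_k)\|^2,\qquad\Delta_k^\pm=\max\{\pm\Delta_k,0\}.$$
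Let $m_k\ge0$ be the minimum of $f(\bar x(t))$ over epoch $k$. By \eqref{eq:basic} with $z=0$,
\begin{equation}\label{eq:crude}
\Delta_k\le C\kappa_k^2-c\kappa_k2^km_k.
\end{equation}
Likewise, $\|\bar x(t)\|^2\le\|\bar x(t_k)\|^2+C$ throughout epoch $k$. Hence $\|\bar x(t)\|^2\le CN$ for $t\le t_N$, and $|\Delta_k|\le CN$. We may therefore assume that $N$ is large. In particular, $N\ge3d^2$, and $\bar x(t)$ and all $z_i(t)$ have norm at most $N$ for $t\le t_N$.

{\em Step 1: a level for each epoch.} Let $k\ge1$ and $t\in[t_k,t_{k+1}]$. Use \eqref{eq:last1} with $s=t_{k-1}$, and then \eqref{eq:crude} for epoch $k-1$. This shows that $f(\bar x(t))$ and all $f(z_i(t))$ are at most
$$m_{k-1}+C\kappa_k2^{-k}\le H_k:=\frac{C(\kappa_k^2+\Delta_{k-1}^-)}{\kappa_k2^k}.$$
Let $\lambda_k=\lfloor-\log_2H_k\rfloor$. Then $|\lambda_k-k|\le C\ln N$, so $\lambda_k\le2N$. Let $\delta_k$ be the infimum of those $\delta$ for which level $\lambda_k$ is $\delta$-regular. Set $\delta_k=1$ if there is no such $\delta$, if $\lambda_k<0$, or if $k=0$.

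At most $C\ln N$ epochs share a level, and at most $C\ln N$ have $\lambda_k<0$. By Proposition~\ref{prop:count}, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:tail}
\#\{k:\delta_k>\delta\}\le C(\ln N)^{d+1}\delta^{-D}.
\end{equation}

{\em Step 2: an epoch with a regular level.} Suppose that level $\lambda_k$ is $\delta$-regular, with $\Pi$, $P$ and $\zeta$ as in Definition~\ref{def:reg}. Put $h=2^{-\lambda_k}\in[H_k,2H_k)$ and $\Omega=hK_{\lambda_k}$. By Step 1, $\bar x(t)$ and all $z_i(t)$ lie in $\Omega$ for $t\in[t_k,t_{k+1}]$. In this step, sums over $t$ run over epoch $k$. We have
\begin{equation}\label{eq:h}
\alpha(t)\le Ch,\qquad h\sum_t\alpha(t)\le C(\kappa_k^2+\Delta_{k-1}^-)\le CN.
\end{equation}

Define the Lyapunov function
$$\Psi(z)=\|Pz\|^2+\delta\|\Pi z-h\zeta\|^2.$$
By (a), $|\Psi(z)-\|z\|^2|\le4/N^2$ on $\Omega$. Write the midpoint of $\bar x(t)$ and $\bar x(t+1)$ as $z_i+r_i$, where $z_i=z_i(t)$ and $\|r_i\|\le Ch$. Since $\Psi$ is quadratic,
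$$\Psi(\bar x(t+1))-\Psi(\bar x(t))=-\frac{\alpha(t)}n\sum_ig_i^\top\nabla\Psi(z_i+r_i).$$
Apply (c) to $x=z_i/h$ and set $z_i'=hx'$. Then $\Pi z_i'=(1-\delta)\Pi z_i+\delta h\zeta$, and so
$$\tfrac12\nabla\Psi(z_i+r_i)=(z_i-z_i')+\delta\Pi r_i+P(z_i'+r_i).$$

We bound the three terms in turn. First, $g_i^\top(z_i-z_i')\ge f_i(z_i)-f_i(z_i')\ge-2n\delta h$. Second, $\delta g_i^\top\Pi r_i\ge-C\delta h$. Third, $r_i/h\in CK_0$, so (b) gives $P(z_i'+r_i)\in CN^{-3}(\Omega-\Omega)$. With $\omega(g)=\max_{z,z'\in\Omega}g^\top(z-z')$, we obtain
\begin{equation}\label{eq:lyap}
\Delta_k\le\frac8{N^2}+C\delta h\sum_t\alpha(t)+\frac C{N^3}\sum_{t,i}\alpha(t)\omega(g_i(t)).
\end{equation}

To estimate the last sum, let $\hat z$ be the centroid of $\Omega$. For $z\in\Omega$ we have $g_i^\top(z-z_i)\le f_i(z)\le nh$. By \eqref{eq:centroid},
$$\frac{\omega(g_i)}{d+1}\le\max_{z\in\Omega}g_i^\top(z-\hat z)\le Ch+g_i^\top(\bar x(t)-\hat z).$$
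By \eqref{eq:mean}, $2\sum_t\alpha(t)\bar g(t)^\top(\bar x(t)-\hat z)\le\|\bar x(t_k)-\hat z\|^2+C$. Together with \eqref{eq:h}, this bounds the last sum in \eqref{eq:lyap} by $CN^2$. Taking the infimum over $\delta$, we conclude that whenever $\delta_k<1$,
\begin{equation}\label{eq:fine}
\Delta_k\le C_1\delta_k(\kappa_k^2+\Delta_{k-1}^-)+C/N,
\end{equation}
for a constant $C_1>1$.

{\em Step 3: summation.} Use \eqref{eq:fine} if $C_1\delta_k\le1$, and \eqref{eq:crude} otherwise. In both cases, with $\Delta_{-1}^-=0$,
$$\Delta_k^+\le C\delta_k\kappa_k^2+\Delta_{k-1}^-+C/N.$$
In a partial sum of $\Delta_k=\Delta_k^+-\Delta_k^-$, the terms $\Delta_{k-1}^-$ cancel. Hence $\|\bar x(t)\|^2\le C+C\sum_{k<N}\delta_k\kappa_k^2$ for $t\le t_N$.

By \eqref{eq:tail} and $(d+1)/D\le3/2$, the $j$th largest of the numbers $\delta_k$ is at most $C(\ln N)^{3/2}j^{-1/D}$. The rearrangement inequality gives
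$$\sum_{k<N}\delta_k\kappa_k^2\le C(\ln N)^{3/2}\sum_{j=1}^Nj^{\gamma-2p-1}.$$
The last sum is at most $N^{\max\{0,\gamma-2p\}}(1+\ln N)$.
\end{pf}

\begin{pf}{Theorem~\ref{thm:upper}}
For $T\ge1$, \eqref{eq:last2} with $s=\lfloor T/2\rfloor$ yields
\begin{equation}\label{eq:final}
f(z_i(T))\le\frac{C\|\bar x(s)\|^2}{T\alpha(T)}+C\alpha(T).
\end{equation}
Proposition~\ref{prop:drift} with $N=2+\lceil\log_4T\rceil$ gives the bound on $\err(T)$. The bound on $\aerr(T)$ follows from the convexity of $f$ and $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$.
\end{pf}

\subsection{A Hard Instance}

We next prove Theorem~\ref{thm:lower}. In this subsection, constants depend only on $d$.

\begin{pf}{Theorem~\ref{thm:lower}}
Let $r=\lfloor(d-1)/2\rfloor$, $m=d-r$ and $n=4r$. Write points as $(v,u)\in\R^m\times\R^r$. The agents form $r$ groups, each with two {\em guides} and two {\em workers}. The members of each pair are labeled $+$ and $-$. Let $\mathbf a_l\in\R^n$ equal $\pm1$ at the guides of group $l$ and $0$ elsewhere. Define $\mathbf b_l$ in the same way for the workers, and set
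$$W=\frac1n\Big(\1\1^\top+\sum_{l=1}^r\mathbf b_l\mathbf a_l^\top\Big).$$
This matrix is doubly stochastic with a positive diagonal, so $z_i(t)=x_i(t)$. Every worker sends to all agents, and every guide sends to some worker. Thus Assumption~\ref{as:net} holds with $L=1$ and $\beta=1/n$.

Suppose that the guides of group $l$ are at $\bar x(t)$, and that their subgradients have equal $u$-parts and $v$-parts $\mp w$. By \eqref{eq:x}, they move to $\bar x(t+1)$, while the workers of the group move to
\begin{equation}\label{eq:steer}
\bar x(t+1)\pm\big(2\alpha(t)w/n,\ 0\big).
\end{equation}

1) Give every agent the function $\max\{u_r,0\}/(2+2S(T))$, and start all agents at the last coordinate vector. Then $u_r\ge1/2$ up to time $T$, which proves the first bound. For the other two, give the guides $\|v\|$ and the workers $0$, start at the origin, and use a fixed unit vector $w$ in \eqref{eq:steer}. Then $\bar x(t)=0$, and $f=\|v\|/2$ takes the stated values at the last and the averaged iterate of a worker.

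2) By part 1), we may assume that $b^2(\ln T)^{\gamma'}$ exceeds a large constant. In particular, $b\ge1/\ln T$. Throughout, $T$ is large.

{\em Step 1: the clock.} Put
$$A(t)=T^{1/3}+S(t),\quad s(t)=\log_2\frac{A(t)}{A(0)},\quad N=\Big\lfloor\frac{\log_2T}{12}\Big\rfloor.$$
Let $t_*$ be the first time with $s(t)\ge N$. For $t<t_*$ we have $T^{1/3}\le A(t)\le T^{5/12}$, so $t'=\lceil4A(t)^2/b^2\rceil$ lies in $[\sqrt T,T/2]$. Thus $S(t')\ge2A(t)$. It follows that $t<t'$ and, by monotonicity, $\alpha(t)t'\ge S(t')-S(t)\ge A(t)$. Hence
\begin{equation}\label{eq:theta}
t_*\le T/2,\qquad\alpha(t)A(t)\ge\vartheta:=b^2/5\quad(t<t_*).
\end{equation}
Set $\rho(t)=\vartheta/(nA(t))=\rho(0)2^{-s(t)}\le1$.

{\em Step 2: the functions.} Note that $1/(1-\gamma')=1+r(m-1)/2$. Let $\delta=c_0N^{\gamma'-1}$. A maximal packing of the sphere gives $M\ge c\delta^{-(m-1)/2}$ unit vectors $q_0,\dots,q_{M-1}\in\R^m$ with $|q_i^\top q_j|\le1-\delta$ for $i\ne j$. Extend $q_i$ periodically in $i$. Choose the constant $c_0$ so small that $M^r\ge\delta N$. For $0\le l\le r$ put
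$$\theta_l=\delta\,8^{-l-1},\qquad i_l(t)=\lfloor s(t)M^{l-r}\rfloor,$$
so that $i_{l-1}(t)=\lfloor i_l(t)/M\rfloor$. Also put
$$Y=\frac4n\sqrt{\theta_r\vartheta N},\qquad\sigma=\frac Y{16A(T)}.$$
Then $Y^2$ is of order $b^2(\ln T)^{\gamma'}$, so $2\le Y\le CN^{3/2}$ and $\sigma\le1/2$. Since $M$ grows at least like a positive power of $N$, we have $M\ge4$ and $2^{M/2}\ge32Y$.

For $1\le l<r$, the coordinate $u_l$ will follow the path
\begin{equation}\label{eq:path}
u_l(t)=\theta_l\,\rho(t)\,2^{s(t)M^{l-r}},\qquad t\le t_*.
\end{equation}
This is a constant times a negative power of $A(t)$, and so a convex decreasing function of $A(t)$. Hence the points $u_l(t)$ and the slopes $(u_l(t)-u_l(t+1))/\alpha(t)$ are positive and decreasing in $t$, and the slopes are at most $\theta_l$. There is therefore a convex $\theta_l$-Lipschitz function $\psi_l\ge0$, with $\psi_l(0)=0$, that has these slopes as subgradients at these points. Put
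$$\psi(u)=\sum_{l=1}^{r-1}\psi_l(u_l)+\sigma\max\{u_r,0\}.$$

Let $\eta_l=1$ for $l<r$ and $\eta_r=\theta_r\rho(0)/Y$. For $1\le l\le r$ and integers $0\le i\le NM^{l-r}$, define
$$\phi_{l,i}(v,u)=|q_i^\top v|+\chi_{l,\lfloor i/M\rfloor}(v,u)-2^{-i}\eta_lu_l,$$
where
$$\chi_{1,j}=(1-j\theta_0)\|v\|,\qquad\chi_{l,j}=2^{-j}u_{l-1}\quad(l\ge2).$$
For $l=1$ we have $j\le NM^{-r}\le1/\delta$. Thus every $\phi_{l,i}$ is convex and $3$-Lipschitz.

The guides receive the function $\|v\|+\psi(u)$. The workers of group $l$ receive $\max\{0,\max_i\phi_{l,i}\}+\psi(u)$. All these functions are convex, nonnegative and $4$-Lipschitz, and vanish at $0$. So $z^*=0$ is a minimizer, and $f\ge\sigma u_r$.

{\em Step 3: the active pieces.} We will show by induction that the following state can be maintained for $t<t_*$:
\begin{itemize}
\item the guides are at $(0,u(t))$;
\item the workers of group $l$ are at $(\pm\rho(t)q_{i_l(t)},u(t))$;
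\item \eqref{eq:path} holds and $1\le u_r(t)\le Y$.
\end{itemize}
Initialize in this state with $u_r(0)=1$, so that $\|x_i(0)\|\le2$.

Suppose that the state holds at time $t$, and drop $t$ from the notation. We claim that $\phi_{l,i_l}$ attains the maximum at the workers of group $l$. Let $h_l=2^{-i_l}\eta_lu_l$. Then
$$\theta_l\rho\le h_l\le2\theta_l\rho\quad(l<r),\qquad\theta_r\rho/Y\le h_r\le2\theta_r\rho.$$
In particular, $\phi_{l,i_l}\ge\rho-h_l>0$. With $j=\lfloor i/M\rfloor$ and $j_0=i_{l-1}$,
\begin{multline*}
\phi_{l,i}-\phi_{l,i_l}=(|q_i^\top v|-\rho)+(\chi_{l,j}-\chi_{l,j_0})\\
+(1-2^{i_l-i})h_l.
\end{multline*}
The first term is never positive. Both for $l=1$ and for $l\ge2$, the second is at most $-\theta_{l-1}\rho/2$ if $j>j_0$, and at most $2(2^{j_0-j}-1)\theta_{l-1}\rho$ if $j\le j_0$. There are three cases.
\begin{itemize}
\item If $0<|i-i_l|<M$, then $|q_i^\top v|\le(1-\delta)\rho$ and $j_0-j\le1$. The difference is at most $(-\delta+2\theta_{l-1}+2\theta_l)\rho<0$.
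\item If $i\ge i_l+M$, then $j>j_0$. The difference is at most $(-\theta_{l-1}/2+2\theta_l)\rho<0$.
\item If $i=i_l-k$ with $k\ge M$, then $j_0-j\le k/2$. The difference is at most $(16\cdot2^{k/2}-2^{k-1}/Y)\theta_l\rho\le0$.
\end{itemize}
This proves the claim.

{\em Step 4: the motion.} Let the workers use the gradients of the pieces $\phi_{l,i_l}$, and let all agents use the prescribed subgradient of $\psi$. Let the guides of group $l$ use the $v$-parts $\mp w$, where
$$w=\frac{n\rho(t+1)}{2\alpha(t)}\,q_{i_l(t+1)}.$$
This is allowed, because $\|w\|\le1$ by \eqref{eq:theta}. The $v$-parts cancel within every pair. By \eqref{eq:steer}, the $v$-coordinates at time $t+1$ are as required.

For $l<r$, the $u_l$-derivative of $\phi_{l,i_l}$ is $-2^{-i_l}$ and that of $\phi_{l+1,i_{l+1}}$ is $2^{-i_l}$. They cancel, so $u_l$ is moved by $\psi_l$ alone and follows \eqref{eq:path}. The last coordinate obeys
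$$u_r(t+1)=u_r(t)+\alpha(t)\Big(\frac2n2^{-i_r(t)}\eta_r-\sigma\Big).$$
By the choice of $Y$, the term $\frac2n2^{-i_r(t)}\eta_r$ lies between $Y/(8NA(t))$ and twice that number. Since $\alpha(\tau)\le A(\tau)$, the sum $\sum_{\tau<t}\alpha(\tau)/A(\tau)$ lies between $s(t)\ln2$ and twice that number. So the total upward displacement of $u_r$ before a time $t\le t_*$ lies in
$$\Big[\frac{\ln2}{8}\cdot\frac{Ys(t)}N,\ \ \frac{\ln2}2\cdot\frac{Ys(t)}N\Big].$$
For $t<t_*$, the total downward displacement is
$$\sigma S(t)\le\frac Y{16}\cdot\frac{2^{s(t)}-1}{2^N}\le\frac1{16}\cdot\frac{Ys(t)}N,$$
where we used $A(T)\ge2^NA(0)$ and the convexity of $2^s$. Hence $1\le u_r(t)\le1+Y/2\le Y$ for $t<t_*$, which closes the induction.

From time $t_*$ on, choose any subgradients, with the two guides of each group making the same choice. The agents continue to share their $u$-coordinates, and no subgradient has a $u_r$-component above $\sigma$. So for $t_*\le t\le T$,
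$$u_r(t)\ge\frac{Y\ln2}8-\sigma S(T)\ge\frac Y{50}.$$
Since $t_*\le T/2$, the last and the averaged iterate of every agent both have $u_r\ge Y/100$. Their errors are at least $\sigma Y/100=Y^2/(1600A(T))$. As $A(T)\le2S(T)$, the proof is complete.
\end{pf}

It remains to assemble the main theorem.

\begin{pf}{Theorem~\ref{thm:main}}
1) Lemma~\ref{lem:cons} gives $\varepsilon(t)\to0$. In \eqref{eq:last2}, let first $t\to\infty$ and then $s\to\infty$.

2) Here $\varepsilon(t)\le C(\mu^t+1/\sqrt T)$. Summing \eqref{eq:basic} with $z=0$ gives $\|\bar x(s)\|\le C$ for $s\le T$. Apply \eqref{eq:last2} with $s=\lfloor T/2\rfloor$ and $t=T$.

3) Take $p=\gamma/2$ in Theorem~\ref{thm:upper}. Since $(d-1)(d+2)<d(d+1)$, the factor $(\ln\ln T)^3$ is absorbed.

4) Use the network of Theorem~\ref{thm:lower}, and suppose that one of the errors is $o((\ln T)^{\gamma'/2}/\sqrt T)$. Put $b(t)=S(t)/\sqrt t$. Theorem~\ref{thm:lower}.1) gives
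$$b(T)(\ln T)^{\gamma'/2}\to\infty,\qquad b(T)=O\big((\ln T)^{\gamma'/2}\big).$$
The positive sequence $b(t)/\ln t$ thus tends to zero. So there are arbitrarily large $T$ at which it attains its minimum over $2\le t\le T$. For such $T$ we have $b(t)\ge b(T)/2$ on $[\sqrt T,T]$. By Theorem~\ref{thm:lower}.2), both errors at $T$ are at least $c\,b(T)(\ln T)^{\gamma'}/\sqrt T$. This eventually exceeds $(\ln T)^{\gamma'/2}/\sqrt T$, a contradiction.
\end{pf}

\begin{remark}
The lower bounds concern guarantees that are uniform in $f$, as those of \cite{nedic,lin} are. The hard instance depends on $T$ and uses particular subgradients at points of non-differentiability. For one fixed $f$ with a bounded solution set, Theorem~\ref{thm:main}.1) keeps $\bar x(t)$ bounded. Then \eqref{eq:final} with $p=0$ gives $f(z_i(t))-f(z^*)=O(1/\sqrt t)$. By Theorem~\ref{thm:lower}, the constant here cannot be made independent of $f$ when $d\ge3$, as adding to every $f_i$ the distance to a large ball leaves the hard run unchanged and raises $G$ only by one.
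\end{remark}

\section{Conclusion}

In fixed dimension, the $O(1/\sqrt T)$ rate of subgradient-push holds for the last iterate of every agent. When the horizon is unknown and $d\ge3$, every non-increasing stepsize loses a power of $\ln T$ in the worst case. The smallest such power is $\frac12-\Theta(1/d^2)$, and reaching it requires stepsizes that are not square summable. The exact power remains open: our two bounds on its distance from $\frac12$ differ by a factor that tends to four, and they do not decide whether it is zero for $d=2$. It would also be of interest to find the dependence of the constants on $d$, and to treat stochastic subgradients.

\end{document}
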